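# POINTWISE BIAS–VARIANCE TRADEOFFS OVER CONVEX PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

*A linear functional is estimated over a convex class in Gaussian white noise. We ask how small the variance can be at one prescribed point when the bias is bounded over the whole class. For a fixed bias bound in the nontrivial range, this variance decays exponentially as the noise level tends to zero, and we find the exact exponent. It is given by a modulus of continuity in which analytic curves replace line segments. At the center of an ellipsoid the minimization over curves is solved in closed form. For a bounded normal mean the exponent is a complete elliptic integral.*

*Key words and phrases.* Bias–variance tradeoff, superefficiency, modulus of continuity, white noise model, harmonic measure.

**1. Introduction.** Suppose that a linear functional $Lf$ is to be estimated from

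$$Y=Kf+\sigma W,\qquad f\in\mathscr F. \tag{1.1}$$

Here $W$ is white noise on a separable real Hilbert space $\mathbb H$, $K$ is a linear map into $\mathbb H$ and $\mathscr F$ is convex. Write $\omega(\varepsilon)=\sup\{Lf-Lg:\|Kf-Kg\|\le\varepsilon,\ f,g\in\mathscr F\}$ for the modulus of continuity of Donoho (1994). Under mild topological conditions, Low (1995) showed that the smallest maximum variance compatible with a bound $B$ on the absolute bias is

$$V(B,\sigma)=\sup_{\varepsilon>0}(\sigma/\varepsilon)^2\big([\omega(\varepsilon)-2B]_+\big)^2. \tag{1.2}$$

His lower bound comes from a hardest line segment. His optimal estimator is affine, so it has the same variance at every $f$.

This leaves open how much variance the bias constraint forces at any one point. Fix $f_0\in\mathscr F$ and put

$$V_0(B,\sigma)=\inf\Big\{\operatorname{Var}_{f_0}\hat L:\ \sup_{f\in\mathscr F}|E_f\hat L-Lf|\le B\Big\}. \tag{1.3}$$

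After a translation we take $f_0=0$ throughout.

The standard lower bound for (1.3) compares two points. It goes back to Chapman and Robbins (1951) and underlies the constrained risk inequality of Brown and Low (1996). Derumigny and Schmidt-Hieber (2023) give several variants and extensions to many points. Upper bounds come from thresholding or pretesting, as in Bickel (1983) and Cai and Low (2005). These tools determine rates, but not the exponent. For a normal mean with $|\theta|\le\tau$ and $0<B<\tau$, the two-point bound and soft thresholding show only that $-\sigma^2\log V_0$ is asymptotically between $B^2/2$ and $B^2$.

In this paper we determine the exponent for a general convex class. Let $\mathscr C=K\mathscr F$. For a polynomial $z(w)$ with coefficients in $\mathbb H$, define the energy

$$\mathscr E(z)=\frac14\int_0^{2\pi}\|z(e^{i\phi})\|^2\sin(\phi/2)\,d\phi, \tag{1.4}$$

and for $x\in\mathscr C$ let

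$$\Gamma(x)=\inf\{\mathscr E(z):\ z(0)=x,\ z(w)\in\mathscr C\text{ for }0\le w\le1\}. \tag{1.5}$$

Thus the curve must stay in the parameter space for real $w$, but it is charged only for its values on the unit circle. The corresponding modulus is

$$\Omega(\varepsilon)=\sup\{Lf-Lg:\ f,g\in\mathscr F,\ \Gamma(Kf)\le\varepsilon^2,\ \Gamma(Kg)\le\varepsilon^2\}. \tag{1.6}$$

We show that if $\omega(0+)<2B<\sup_{\mathscr F}L-\inf_{\mathscr F}L$, then

$$\lim_{\sigma\to0}\sigma^2\log V_0(B,\sigma)=-\varepsilon_B^2,\qquad\text{where }\Omega(\varepsilon_B)=2B. \tag{1.7}$$

No topological assumption on $\mathscr F$, $K$ or $L$ is needed. The underlying inequalities have constants that do not depend on the problem, so they also apply when $B$ tends to zero with $\sigma$. Allowing only constant curves in (1.5) gives back the two-point bound.

For a centered ellipsoid, $\Gamma$ is a single explicit integral. In particular, for the bounded normal mean problem above,

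$$\varepsilon_B^2=\tau^2G(B/\tau),\qquad G(k)=\mathbf E(k)-(1-k^2)\mathbf K(k), \tag{1.8}$$

where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. For finite-dimensional ellipsoids there is typically no hardest segment through $f_0$.

Unlike (1.2), these results are sharp only at the level of the exponent. They also say nothing about the variance away from $f_0$. The estimators we construct serve to show that the lower bound cannot be improved.

Several of the ideas are borrowed. Duality for variance at one point appears in Barankin (1949) for unbiased estimators. Polyanskiy and Wu (2019) combine duality with complex analysis to obtain minimax rates. Extremal analytic discs and their duals come from Lempert (1981) and Poletsky (1993), and our estimator uses Carleman's formula [see Aizenberg (1993)]. Integrals like (1.8) occur in the asymptotics of spheroidal functions [Slepian (1965)], and the formula for ellipsoids was suggested by the Neumann system [Moser (1980)]. Beyond standard facts about Hardy spaces [Garnett (1981)], the proofs are self-contained.

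Section 2 studies the variational problem (1.5) and solves it for ellipsoids. Section 3 connects it to the estimation problem.

**2. Bounded normal mean problems.** On the complexification of $\mathbb H$, write $\|\cdot\|$ for the Hermitian norm and $\langle\cdot,\cdot\rangle$ for the bilinear extension of the inner product. Say that $z$ has finite energy if

$$z(w)=\frac{h(w)}{\sqrt{1-w}},\qquad h(w)=\sum_{j\ge0}h_jw^j,\qquad h_j\in\mathbb H,\qquad \|h\|_2^2=\sum_j\|h_j\|^2<\infty.$$

Since $|1-e^{i\phi}|=2\sin(\phi/2)$, we have $\mathscr E(z)=\frac\pi4\|h\|_2^2$. Since $h_0=z(0)$ and constant curves are allowed in (1.5),

$$\tfrac\pi4\|x\|^2\le\Gamma(x)\le\|x\|^2. \tag{2.1}$$

Also $\Gamma^{1/2}$ is convex, so $\Omega$ is concave and nondecreasing.

The first lemma shows that the constraint in (1.5) need only be checked at finitely many points.

LEMMA 1. *For each $\eta\in(0,1)$ there are numbers $0=w_0<w_1<\dots<w_n<1$, depending only on $\eta$, with the following property. If $z$ has finite energy, $z(w_1),\dots,z(w_n)\in\mathscr C$ and $x\in\mathscr C$, then*

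$$\Gamma(x)^{1/2}\le\{(1+\eta)\mathscr E(z)\}^{1/2}+2^n\|x-z(0)\|.$$

PROOF. Choose $s<1$ with $2/(1+s)<1+\eta$, and put $z_s(w)=z(sw)$. On the unit disc $|1-w|/|1-sw|\le2/(1+s)$, so $\mathscr E(z_s)\le2\mathscr E(z)/(1+s)$.

Let $B_n$ be the Bernstein operator. The polynomial $B_nw^j$ has nonnegative coefficients summing to 1, and its coefficient of $w^j$ tends to 1 as $n\to\infty$. Hence $\delta_{n,j}=\max_{|w|=1}|B_nw^j-w^j|$ is at most 2 and tends to 0. The $j$th Taylor coefficient of $z$ has norm at most $\sqrt{j+1}\,\|h\|_2$, so

$$\mathscr E(B_nz_s-z_s)^{1/2}\le\|h\|_2\sum_js^j\sqrt{j+1}\,\delta_{n,j}.$$

The sum tends to 0. Thus $\mathscr E(B_nz_s)\le(1+\eta)\mathscr E(z)$ for some $n$ depending only on $\eta$.

Put $w_j=sj/n$. The polynomial $B_nz_s+(1-w)^n(x-z(0))$ starts at $x$. For $0\le w\le1$ it is a convex combination of $x,z(w_1),\dots,z(w_n)$, and so it is allowed in (1.5). □

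It follows that $\Gamma$ is continuous on $\mathscr C$, and that $\Gamma(z(0))\le\mathscr E(z)$ for every curve of finite energy mapping $[0,1)$ into $\mathscr C$. The curve $x/\sqrt{1-w}$ then shows that $\Gamma(x)=\frac\pi4\|x\|^2$ when $\mathscr C$ is a cone. It is also clear that $\Gamma$ is additive over finite orthogonal products.

THEOREM 1. *Let $\mathscr C=\{x\in\mathbb H:\sum_ix_i^2/d_i\le1\}$, where the $x_i$ are coordinates in a finite or countable orthonormal basis and $0<d_i<\infty$. Then for $x\in\mathscr C$,*

$$\Gamma(x)=\int_0^\infty\Bigg\{1-\Big(1-\sum_i\frac{d_ix_i^2}{d_i^2+t^2}\Big)^{1/2}\Bigg\}\,dt. \tag{2.2}$$

*In particular, if $\mathscr C=[-\tau,\tau]$, then $\Gamma(x)=\tau^2G(|x|/\tau)$.*

PROOF. Coordinate projections preserve $\mathscr C$ and do not increase energy. By continuity of $\Gamma$ and monotone convergence, we may therefore assume that the dimension is finite and that $\sum x_i^2/d_i<1$. We shall construct the optimal curve starting at $x$.

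Put

$$U(s)=1-\sum_i\frac{d_ix_i^2}{d_i^2-s^2},\qquad\chi(t)=U(it)^{1/2}.$$

Then $\chi$ is even, bounded away from 0, at most 1, and $1-\chi(t)=O(t^{-2})$. Until the last step, integrals are over the whole line.

Let $\mathscr R$ be the real space of functions in $H^2(\operatorname{Re}s>0)$ that are real on the positive axis. Write $F(it)=F_R(t)+iF_I(t)$. We use two standard facts.

(a) If $\alpha$ is even and $\beta$ is odd, both real and square integrable, then $\alpha+i\beta$ is the boundary function of an element of $\mathscr R$ if and only if $\int\alpha\Phi_R=\int\beta\Phi_I$ for all $\Phi\in\mathscr R$. Every even $\alpha$ occurs.

(b) A function in $H^1+H^2$ whose boundary values are all real, or all imaginary, is zero. Indeed, it is the Poisson integral of those values, hence constant.

Give $\mathscr R$ the inner product $[F,\Phi]=\int F_R\Phi_R/\chi$, and define $T$ by $[TF,\Phi]=\int F_I\Phi_I/\chi$. The operator $T$ is self-adjoint, bounded and bounded below by a positive constant. By (a),

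$$[(I-T)F,\Phi]=\operatorname{Re}\int F\Phi\,(1/\chi-1).$$

This is a Hankel form whose symbol is a uniform limit of rational functions, so $I-T$ is compact. Hence $T$ has an orthonormal basis of eigenvectors.

Define $F_0\in\mathscr R$ by $(F_0)_R=\chi-1$. With $P_i(t)=d_i/\{\pi(d_i^2+t^2)\}$, put

$$\rho_i=x_i\int P_i/\chi,\qquad(QF)_i=x_i\int P_iF_R/\chi.$$

*An identity.* Suppose that $w$ is real, $c\in\{0,1\}$ and $(I-wT)F=cF_0$. Put $b=c+F$. By (a),

$$a=(b_R+iwb_I)/\chi \tag{2.3}$$

is the boundary function of an element of $c+\mathscr R$. By the Poisson formula, the vector $v=(x_ia(d_i))_i$ equals $c\rho+QF$. The function

$$Ua^2-wb^2-c(1-w)+\sum_i\frac{d_iv_i^2}{d_i^2-s^2}$$

has removable singularities at the $d_i$ and lies in $H^1+H^2$. By (2.3), $Ua^2-wb^2=(1-w)(b_R^2+wb_I^2)$ on the boundary, which is real. Hence (b) gives, for almost every $t$,

$$c(1-w)-\sum_i\frac{d_iv_i^2}{d_i^2+t^2}=(1-w)(b_R^2+wb_I^2). \tag{2.4}$$

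*The curve.* If $TF=\lambda F$ and $r=QF$, then (2.4) with $c=0$ and $w=1/\lambda$ reads

$$\sum_i\frac{d_ir_i^2}{d_i^2+t^2}=\frac{1-\lambda}{\lambda^2}(\lambda F_R^2+F_I^2). \tag{2.5}$$

Thus every eigenvalue is at most 1, and $r=0$ if $\lambda=1$. Let $F_\lambda$ be the projections of $F_0$ on the eigenspaces, put $r_\lambda=QF_\lambda$, and for $|w|<1$ define

$$h(w)=\rho+Q(I-wT)^{-1}F_0=\rho+\sum_{\lambda<1}\frac{r_\lambda}{1-\lambda w}. \tag{2.6}$$

Each coordinate of $Q$ is a bounded functional, so $\sum\|r_\lambda\|<\infty$ by the Cauchy–Schwarz inequality. Also $h(0)=x$. Taking $c=1$ in (2.4) and letting $t\to0$ gives $\sum h_i(w)^2/d_i\le1-w$ for $0\le w<1$. Hence $z(w)=h(w)/\sqrt{1-w}$ maps $[0,1)$ into $\mathscr C$.

*Contact with the boundary.* We claim that for each $\lambda<1$,

$$\langle r_\lambda,z(\lambda)\rangle=-\Big(\sum_id_ir_{\lambda,i}^2\Big)^{1/2}=\min_{y\in\mathscr C}\langle r_\lambda,y\rangle. \tag{2.7}$$

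Write $F=F_\lambda$ and $r=r_\lambda$, and let $\tilde a=(F_R+iF_I/\lambda)/\chi\in\mathscr R$. Let $a$, $b$ and $v=h(\lambda)$ correspond to $c=1$ and $w=\lambda$.

The function $aF-\lambda\tilde ab$ has the real boundary values $(1-\lambda)(b_RF_R+b_IF_I)/\chi$. By (b), therefore, $b_RF_R+b_IF_I=0$.

Next, $Ua\tilde a-bF$ has the imaginary boundary values $i(1-\lambda)(b_RF_I-\lambda b_IF_R)/\lambda$. Removing its poles and applying (b) gives

$$Ua\tilde a-bF=-\sum_i\frac{s\,v_ir_i}{d_i^2-s^2}. \tag{2.8}$$

Now use the identity

$$(b_R^2+\lambda b_I^2)(\lambda F_R^2+F_I^2)=(b_RF_I-\lambda b_IF_R)^2+\lambda(b_RF_R+b_IF_I)^2.$$

Together with (2.4), (2.5) and (2.8), it yields

$$\Big(\sum_i\frac{t\,v_ir_i}{d_i^2+t^2}\Big)^2=\Big(1-\lambda-\sum_i\frac{d_iv_i^2}{d_i^2+t^2}\Big)\sum_i\frac{d_ir_i^2}{d_i^2+t^2}.$$

Multiplying by $t^2$ and letting $t\to\infty$ gives $\langle v,r\rangle^2=(1-\lambda)\sum d_ir_i^2$.

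To find the sign, multiply (2.8) by $s$ and let $s\to+\infty$. Functions in $H^2$ are $o(s^{-1/2})$ on the positive axis, so the Poisson formula gives

$$\langle v,r\rangle=\lim_{s\to\infty}s\{\tilde a(s)-F(s)\}=\frac1\pi\int F_R\,(1/\chi-1)=-\frac{[F_0,F]}\pi=-\frac{[F,F]}\pi\le0.$$

This proves (2.7).

*Optimality.* By (2.6), for $0<s<1$,

$$\|h(s\,\cdot)\|_2^2=\langle\rho,x\rangle+\sum_\lambda\langle r_\lambda,h(s^2\lambda)\rangle.$$

This is bounded in $s$, so $z$ has finite energy. Likewise, whenever $\|\tilde h\|_2<\infty$ and $\tilde h$ is bounded on $[0,1)$, dominated convergence gives

$$\langle h,\tilde h\rangle_2=\langle\rho,\tilde h(0)\rangle+\sum_\lambda\langle r_\lambda,\tilde h(\lambda)\rangle.$$

Let $\tilde z=\tilde h/\sqrt{1-w}$ be any curve allowed in the definition of $\Gamma(\tilde x)$. By (2.7),

$$\mathscr E(\tilde z)\ge\mathscr E(z)+\tfrac\pi2\langle h,\tilde h-h\rangle_2\ge\Gamma(x)+\tfrac\pi2\langle\rho,\tilde x-x\rangle.$$

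Thus $\frac\pi2\rho$ is a subgradient of $\Gamma$ at $x$. But

$$\frac\pi2\rho_i=\int_0^\infty\frac{d_ix_i}{(d_i^2+t^2)\chi(t)}\,dt$$

is the $i$th partial derivative of the right side of (2.2). Both sides of (2.2) vanish at 0, and integration along the ray to $x$ proves (2.2).

Finally, take one coordinate with $d_1=1$ and $x=k$. The substitution $t=\cot\alpha$ shows that the derivative of (2.2) is $k\mathbf K(k)=G'(k)$. Rescaling gives the last assertion. □

**3. Infinite-dimensional Gaussian models.** We return to (1.1) with an arbitrary convex $\mathscr F$ containing $f_0=0$. The symbol $V(B,\sigma)$ stands for the right side of (1.2).

THEOREM 2. *For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, such that the following statements hold for all $\mathscr F$, $K$, $L$, all $B>0$ and all $\varepsilon\ge C\sigma$.*

(i) *If $\Omega(\varepsilon)\ge2(1+\eta)B$, then*

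$$V_0(B,\sigma)\ge B^2\exp\{-(1+\eta)\varepsilon^2/\sigma^2\}.$$

(ii) *If $\Omega(\varepsilon)\le2B$ and $V(B,\sigma)\le B^2/C^2$, then*

$$V_0((1+\eta)B,\sigma)\le B^2\exp\{-(1-\eta)\varepsilon^2/\sigma^2\}.$$

The proof uses two formulas. First, let $\sigma=1$, and write $E_x$ for expectation when $Kf=x$. For complex $\xi$ put $\Lambda_\xi=\exp\{\langle\xi,Y\rangle-\langle\xi,\xi\rangle/2\}$. For real $\xi$ this is the likelihood ratio, and in general

$$E_x\Lambda_\xi=e^{\langle\xi,x\rangle},\qquad E_0|\Lambda_\xi|^2=e^{\|\xi\|^2}. \tag{3.1}$$

Second, let $\Delta$ be the upper half of the unit disc. Its boundary consists of an arc and a diameter. Harmonic measure at $\zeta=re^{i\beta}\in\Delta$ has density $p_\zeta(\alpha)=\frac2\pi\sum_{j\ge1}r^j\sin j\beta\sin j\alpha$ at the point $e^{i\alpha}$ of the arc. Since $|\sin j\alpha|\le j\sin\alpha$,

$$p_\zeta(\alpha)=\frac{4\operatorname{Im}\zeta}\pi\cdot\frac{\sin\alpha}2\,(1+\theta),\qquad|\theta|\le5r,\quad\text{for }r\le1/20. \tag{3.2}$$

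This is the source of the weight in (1.4).

The next lemma supplies the main part of the estimator. It gives a statistic that is extremely small at 0 but has mean close to 1 on a set where $\Gamma$ is large.

LEMMA 2. *Let $\sigma=1$ and $0<\eta<1/5$. There are constants $A$ and $\kappa_0>0$, depending only on $\eta$, with the following property. Suppose that $\varepsilon>0$, $0<\kappa\le\kappa_0$, and $\Gamma>\varepsilon^2$ on a convex, possibly empty, set $\mathscr D\subset\mathscr C$. Then there are an affine function $u$ on $\mathbb H$ and a real statistic $\hat p$ such that*

$$u(0)\le0,\qquad u\ge1\text{ on }\mathscr D,\qquad\|\nabla u\|\le A/\varepsilon,$$

*and*

$$E_0\hat p^2\le e^{-(1-3\eta)\varepsilon^2},\qquad|E_x\hat p-1|\le e^{-\kappa\varepsilon^2u(x)}\quad\text{for }x\in\mathscr C.$$

PROOF. Unless stated otherwise, implied constants depend only on $\eta$. Take the nodes $w_j$ of Lemma 1 and put $\varepsilon_1^2=\varepsilon^2/(1+\eta)$.

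*Separation.* We first find $\rho_0,\dots,\rho_n\in\mathbb H$ and nonnegative $c_0,\dots,c_n$ such that

$$\langle\rho_0,x\rangle\ge c_0\ \text{ on }\mathscr D,\qquad\langle\rho_j,x\rangle\ge-c_j\ \text{ on }\mathscr C\quad(j\ge1), \tag{3.3}$$

and such that, with $R(w)=\sum_{j=0}^n\rho_j/(1-w_jw)$,

$$\frac\pi4\|R\|_2^2=\varepsilon_1^2,\qquad c_0-\sum_{j\ge1}\sqrt{1-w_j}\,c_j\ge\frac4\pi\varepsilon_1^2,\qquad\|\rho_j\|=O(\varepsilon),\quad c_j=O(\varepsilon^2). \tag{3.4}$$

Suppose that $\mathscr D$ contains a point of norm at most $2\varepsilon$. The vectors $(h(w_0),\dots,h(w_n))$ with $\frac\pi4\|h\|_2^2<\varepsilon_1^2$ form an open convex subset of $\mathbb H^{n+1}$. By Lemma 1 this set is disjoint from $\mathscr D\times\prod_{j\ge1}\sqrt{1-w_j}\,\mathscr C$. Let $(\rho_j)$ separate the two sets, scaled so that $\frac\pi4\|R\|_2^2=\varepsilon_1^2$, and let the $c_j$ be the best constants in (3.3).

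Since $\sum_j\langle\rho_j,h(w_j)\rangle=\langle R,h\rangle_2$, the separation inequality is the second relation in (3.4). The matrix $(1/(1-w_iw_j))$ is positive definite, so $\|\rho_j\|=O(\varepsilon)$. Then $c_0\le2\varepsilon\|\rho_0\|=O(\varepsilon^2)$, and this bounds the other $c_j$.

If $\mathscr D$ has no such point, choose a unit vector $e$ with $\langle e,x\rangle\ge2\varepsilon$ on $\mathscr D$. Take $\rho_0=2\varepsilon_1e/\sqrt\pi$ and $c_0=4\varepsilon_1^2/\pi$, and set the remaining $\rho_j$ and $c_j$ equal to zero.

*The dual curve.* Let $y>0$ be small. Put $\varphi(\zeta)=-i\zeta/\sqrt{1-\zeta^2}$ and $y'=\varphi(iy)=y+O(y^3)$. On $\Delta$ define

$$\xi(\zeta)=\varphi(\zeta)\{R(\zeta^{-2})-R(-y^{-2})+\rho_0\}-y'\rho_0.$$

Then $\xi(iy)=0$. On the diameter, away from the poles $\pm\sqrt{w_j}$, $j\ge1$, we have $\operatorname{Re}\xi=-y'\rho_0$. Since $R(-y^{-2})-\rho_0=O(y^2\varepsilon)$ and $|\varphi(e^{i\alpha})|^2=1/(2\sin\alpha)$,

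$$\frac12\int_0^\pi\|\xi(e^{i\alpha})\|^2\sin\alpha\,d\alpha=\varepsilon_1^2+O(y\varepsilon^2). \tag{3.5}$$

To control the poles, put $J=\zeta+1/\zeta$ and, for $j\ge1$,

$$\psi_j(\zeta)=\frac{iw_j\sqrt{1-w_j}\,J}{(1+w_j)^2-w_jJ^2}=\frac{iw_j\zeta}{\sqrt{1-w_j}}\Big(\frac1{\zeta^2-w_j}+\frac1{1-w_j\zeta^2}\Big).$$

Since $J$ maps $\Delta$ onto the lower half-plane, $\operatorname{Re}\psi_j$ is positive in $\Delta$ and vanishes on the boundary away from $\pm\sqrt{w_j}$. The function $\xi+\psi_j\rho_j$ is regular at $\pm\sqrt{w_j}$. Also $\psi_j(iy)=y\sqrt{1-w_j}+O(y^3)$.

Let $\Theta$ be analytic in $\Delta$ and real at $iy$, with real part the Poisson integral of the function equal to $\frac12\|\xi\|^2+\frac12(1-\eta)\varepsilon_1^2$ on the arc and to 0 on the diameter. Put $\Psi=\Theta+\sum_{j\ge1}c_j\psi_j$. By (3.2), (3.4) and (3.5),

$$\Psi(iy)\le y\Big(c_0-\frac2\pi\eta\varepsilon_1^2\Big)+O(y^2\varepsilon^2).$$

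Hence for all $y$ below a threshold depending only on $\eta$,

$$\Psi(iy)\le y'(c_0-\eta\varepsilon^2/4)\qquad\text{and}\qquad\Psi(iy)\le\eta\varepsilon^2/2. \tag{3.6}$$

Choose $y$ so that $\kappa=\eta y'/4$, and put $u(x)=1+4(\langle\rho_0,x\rangle-c_0)/(\eta\varepsilon^2)$. This function has the three stated properties.

*The statistic.* For $x\in\mathscr C$ consider

$$\Phi_x(\zeta)=\exp\{\langle\xi(\zeta),x\rangle-\Psi(\zeta)+\Psi(iy)\},$$

so that $\Phi_x(iy)=1$. On the diameter $|\Phi_x|\le e^{-\kappa\varepsilon^2u(x)}$ by (3.6). On the arc $|\Phi_x|\le\exp\{\|x\|^2/2+\Psi(iy)\}$.

Near $\pm\sqrt{w_j}$ the singular part of the exponent is $-(\langle\rho_j,x\rangle+c_j)\psi_j$, whose real part is nonpositive by (3.3). Near the right-angled corners $\pm1$, $\log|\Phi_x|$ is at most a constant, depending on $x$, times $|1-\zeta^2|^{-1/2}$. By the Phragmén–Lindelöf principle $\Phi_x$ is bounded in $\Delta$. The Poisson formula at $iy$ therefore gives

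$$\Big|1-\int_0^\pi\Phi_x(e^{i\alpha})\,p_{iy}(\alpha)\,d\alpha\Big|\le e^{-\kappa\varepsilon^2u(x)}. \tag{3.7}$$

Now let

$$\hat p=\operatorname{Re}\int_0^\pi\Lambda_{\xi(e^{i\alpha})}\,e^{\Psi(iy)-\Psi(e^{i\alpha})}\,p_{iy}(\alpha)\,d\alpha.$$

By (3.1), (3.6) and Minkowski's inequality,

$$E_0\hat p^2\le\exp\{2\Psi(iy)-(1-\eta)\varepsilon_1^2\}\le e^{-(1-3\eta)\varepsilon^2}.$$

By (3.1) again, $E_x\hat p$ is the real part of the integral in (3.7). □

PROOF OF THEOREM 2. (i) Rescale so that $\sigma=1$. Suppose that $\hat L$ has absolute bias at most $B$ and that $\operatorname{Var}_0\hat L<B^2e^{-(1+\eta)\varepsilon^2}$. The function $m(\xi)=E_0\hat L\Lambda_\xi$ is entire and equals $E_\xi\hat L$ for real $\xi$. By (3.1),

$$|m(\xi)-m(0)|\le B\exp\{\|\xi\|^2/2-(1+\eta)\varepsilon^2/2\}. \tag{3.8}$$

If $f\in\mathscr F$ and $\|Kf\|\le\varepsilon$, then (3.8) and the bias bound give $|Lf|\le3B$. By convexity, $|Lf|\le3B\max(1,\|Kf\|/\varepsilon)$ on $\mathscr F$. Hence

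$$|m(x)-m(0)|\le5B\max(1,\|x\|/\varepsilon),\qquad x\in\mathscr C. \tag{3.9}$$

Let $\Gamma(x)\le\varepsilon^2$, and take a curve $z$ in (1.5) with $\mathscr E(z)\le(1+\eta/4)\varepsilon^2$. For $0\le w<1$ we have $(1-w)\|z(w)\|\le\|h\|_2\le2\varepsilon$. Put

$$M(\zeta)=(1-\zeta^2)\{m(z(\zeta^2))-m(0)\}/(10B).$$

By (3.9), $|M|\le1$ on the diameter. By (3.8), on the arc,

$$\log|M(\zeta)|\le\tfrac12\{\|z(\zeta^2)\|^2-(1+\eta)\varepsilon^2\}.$$

Since $\log|M|$ is subharmonic, (3.2) with $r=\eta/100$ gives, for $0<\beta<\pi$,

$$\log|M(re^{i\beta})|\le\frac{2r\sin\beta}\pi\big\{(1+5r)\mathscr E(z)-(1-5r)(1+\eta)\varepsilon^2\big\}\le-\frac{r\eta\varepsilon^2\sin\beta}\pi.$$

The same bound holds at the conjugate points. Averaging over the circle $|\zeta|=r$ gives $\log|M(0)|\le-\eta^2\varepsilon^2/500$.

For large $C$, it follows that $|m(x)-m(0)|\le\eta B/2$ whenever $\Gamma(x)\le\varepsilon^2$. Then $\Omega(\varepsilon)\le2B+\eta B$, a contradiction.

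(ii) We take $\eta<1/5$ and prove the assertion with $1+4\eta$ and $1-5\eta$ in place of $1+\eta$ and $1-\eta$. This suffices.

Since $\Omega(\varepsilon)\le2B$, there are $a_+,a_-\ge0$ with $a_++a_-=2B$ such that $-a_-\le Lf\le a_+$ whenever $\Gamma(Kf)\le\varepsilon^2$.

We also need Low's affine estimator. Put $S=V(B,\sigma)^{1/2}/\sigma$. The function

$$v\mapsto\inf_{f,f'\in\mathscr F}\{2B-Lf+Lf'+S\|Kf-Kf'-v\|\}$$

is convex, $S$-Lipschitz and nonnegative at 0. If $-\gamma$ is a subgradient at 0, then $Lf-\langle\gamma,Kf\rangle$ has oscillation at most $2B$ on $\mathscr F$. So there is an affine function $g$ with $\|\nabla g\|\le S$ and

$$Lf-a_+\le g(Kf)\le Lf+a_-,\qquad f\in\mathscr F. \tag{3.10}$$

By adding and subtracting multiples of an independent white noise, split $Y$ into independent observations $Y'$ and $Y''$ with noise levels $\sigma/\sqrt\eta$ and $\sigma/\sqrt{1-\eta}$. Put $N=\sqrt{1-\eta}\,\varepsilon/\sigma$ and $\kappa=\min\{\kappa_0,\eta/(4A^2)\}$. Apply Lemma 2 to $Y''$, rescaled to unit noise so that $\varepsilon$ becomes $N$, with the sets

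$$\mathscr D_\pm=\{Kf:\ f\in\mathscr F,\ \pm Lf=a_\pm+\eta B\}.$$

This gives $u_\pm$ and $\hat p_\pm$. Write $\hat g=g(Y')$ and $\hat u_\pm=u_\pm(Y')$, and define

$$\hat L=\hat g^+\,1\{\hat u_+\ge\tfrac12\}\,\hat p_+-\hat g^-\,1\{\hat u_-\ge\tfrac12\}\,\hat p_-, \tag{3.11}$$

where $\hat g^\pm$ are the positive and negative parts of $\hat g$.

Fix $f\in\mathscr F$, and write $g$ and $u_\pm$ for their values at $Kf$. For large $C$ the standard deviation of $\hat g$ is at most $\eta B$. By the choice of $\kappa$, either tail of $\hat u_\pm-u_\pm$ beyond $v\ge0$ has probability at most $e^{-2\kappa N^2v^2}$.

If $Lf\ge a_++\eta B$, then shrinking $f$ towards 0 until it meets $\mathscr D_+$ shows that $u_+\ge Lf/(a_++\eta B)$, because $u_+(0)\le0$. Together with (3.10), this gives for every $f$

$$\{E(\hat g^+)^2\}^{1/2}\le g^++\eta B\le4B\max(1,u_+). \tag{3.12}$$

Put $m_\pm=E\,\hat g^\pm1\{\hat u_\pm\ge\frac12\}$. Note that $u+([\frac12-u]_+)^2\ge\max(u,\frac14)$ for all real $u$. By Lemma 2, (3.12) and the Cauchy–Schwarz inequality, for large $C$,

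$$m_+|E\hat p_+-1|\le4B\max(1,u_+)\,e^{-\kappa N^2\max(u_+,1/4)}\le\eta B.$$

The same holds with the minus sign. By independence,

$$|E\hat L-(m_+-m_-)|\le2\eta B. \tag{3.13}$$

We always have $m_+\ge0$ and $m_-\le g^-+\eta B$. If $Lf<a_++\eta B$, then by (3.10),

$$m_+-m_-\ge\min(g,0)-\eta B\ge Lf-a_+-2\eta B.$$

If $Lf\ge a_++\eta B$, then $u_+\ge1$, and for large $C$,

$$m_+\ge g^+-4Bu_+e^{-\kappa N^2(u_+-1/2)^2}\ge g^+-\eta B.$$

So again $m_+-m_-\ge g-2\eta B\ge Lf-a_+-2\eta B$. By symmetry, $m_+-m_-\le Lf+a_-+2\eta B$.

In view of (3.13), the estimator $\hat L-(a_--a_+)/2$ has absolute bias at most $(1+4\eta)B$. At $f=0$ we have $E\hat g^2\le9B^2$, so for large $C$,

$$\operatorname{Var}_0\hat L\le36B^2e^{-(1-3\eta)N^2}\le B^2e^{-(1-5\eta)\varepsilon^2/\sigma^2}.$$

Taking the conditional expectation given $Y$ removes the randomization. □

The limit (1.7) is now a direct consequence.

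COROLLARY 1. *Suppose that $\omega(0+)<2B<\sup_{\mathscr F}L-\inf_{\mathscr F}L$. Then $\Omega(\varepsilon)=2B$ has a unique solution $\varepsilon_B>0$, and*

$$\lim_{\sigma\to0}\sigma^2\log V_0(B,\sigma)=-\varepsilon_B^2.$$

*If $\mathscr F=-\mathscr F$, then $\varepsilon_B^2=\inf\{\Gamma(Kf):f\in\mathscr F,\ Lf=B\}$.*

PROOF. By (2.1), $\Omega(\varepsilon)\le\omega(4\varepsilon/\sqrt\pi)$, and $\Omega(\varepsilon)\to\sup L-\inf L$ as $\varepsilon\to\infty$. By concavity, $\Omega$ is finite and crosses the level $2B$ exactly once.

Apply part (i) of Theorem 2 with $\varepsilon>\varepsilon_B$ and small $\eta$. Apply part (ii) with $\varepsilon<\varepsilon_B$ and with $B/(1+\eta)$ in place of $B$. Its second hypothesis holds for small $\sigma$, because concavity of $\omega$ gives $V(B',\sigma)=O(\sigma^2)$ whenever $2B'>\omega(0+)$. Now let $\eta\to0$ and $\varepsilon\to\varepsilon_B$.

In the symmetric case $\Omega(\varepsilon)=2\sup\{Lf:\Gamma(Kf)\le\varepsilon^2\}$, which gives the last assertion. □

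With Theorem 1 this proves (1.8). The ratio $\varepsilon_B^2/B^2=G(k)/k^2$, where $k=B/\tau$, increases from $\pi/4$ to 1 as $k$ goes from 0 to 1. So neither thresholding nor the two-point bound gives the right exponent for any $0<B<\tau$.

Theorem 1 also covers Sobolev ellipsoids in white noise, and the smoothing spline problem discussed by Low (1995). There $K\mathscr F$ is the product of an ellipsoid and a subspace, and the component $x'$ of $x$ in the subspace adds $\frac\pi4\|x'\|^2$ to (2.2).

In contrast to (1.2), the problem cannot in general be reduced to a segment through $f_0$.

COROLLARY 2. *Let $\mathscr F=\{\sum x_i^2/d_i\le1\}$ be finite-dimensional, $K=I$ and $Lx=\langle l,x\rangle$. Suppose that $0<B<\max_{\mathscr F}L$ and that $l$ is not an eigenvector of $\operatorname{diag}(d_i)$. Then every segment in $\mathscr F$ containing 0 has a strictly larger exponent than $\mathscr F$ itself.*

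PROOF. It suffices to consider full chords. If $L\le B$ on the chord, then $V_0=0$ there and the exponent is infinite. Otherwise the chord contains a point $x$ with $Lx=B$ and $q=\sum x_i^2/d_i<1$. By (1.8), its exponent is $\|x\|^2G(\sqrt q)/q$.

Apply Jensen's inequality to the integrand of (2.2), with weights $x_i^2/(qd_i)$. This gives

$$\varepsilon_B^2\le\Gamma(x)\le\|x\|^2G(\sqrt q)/q,$$

and the second inequality is strict unless $x$ is an eigenvector. If both were equalities, $x$ would be an eigenvector and an interior minimizer of $\Gamma$ on $\{L=B\}$. By (2.2), $\nabla\Gamma(x)$ would then be a nonzero multiple of $x$, and it would also be parallel to $l$. This is impossible. □

Since the constants in Theorem 2 are universal, the bias bound may also shrink with $\sigma$, as it does in nonparametric problems.

COROLLARY 3. *Suppose that $\mathscr F=-\mathscr F$ and $0<\Omega(\varepsilon)<\infty$. Among estimators with*

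$$\operatorname{Var}_0\hat L\le\Omega(\varepsilon)^2e^{-\varepsilon^2/\sigma^2},$$

*the infimum of the maximum absolute bias is $(\frac12+o(1))\Omega(\varepsilon)$ as $\varepsilon/\sigma\to\infty$, uniformly over all such problems. If in addition $\omega(\varepsilon)\sim c\varepsilon^r$ as $\varepsilon\to0$, with $c>0$ and $0<r\le1$, then*

$$1<\sup_{0<k<1}\frac k{G(k)^{r/2}}\le\liminf_{\varepsilon\to0}\frac{\Omega(\varepsilon)}{\omega(2\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\Omega(\varepsilon)}{\omega(2\varepsilon)}\le\Big(\frac4\pi\Big)^{r/2}. \tag{3.14}$$

PROOF. By symmetry and (2.1),

$$\omega(2\varepsilon)=2\sup\{Lf:f\in\mathscr F,\ \|Kf\|\le\varepsilon\}\le\Omega(\varepsilon).$$

Hence $\Omega(\varepsilon)\le2B$ implies $V(B,\sigma)\le B^2\sigma^2/\varepsilon^2$, and the second hypothesis in part (ii) of Theorem 2 is automatic. By concavity, $\Omega(s\varepsilon)\le s\,\Omega(\varepsilon)$ for $s\ge1$.

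Apply part (i) at $\varepsilon/(1+\eta)$ with $B=\Omega(\varepsilon)/\{2(1+\eta)^2\}$. Apply part (ii) at $\varepsilon/(1-\eta)$ with $B=\Omega(\varepsilon)/\{2(1-\eta)\}$. Since $\eta$ is arbitrary, the first assertion follows.

The last inequality in (3.14) follows from (2.1). If $f\in\mathscr F$ and $\|Kf\|\le\tau$, then $\mathscr C$ contains the segment from $-Kf$ to $Kf$, so $\Gamma(kKf)\le\tau^2G(k)$ by Theorem 1. Hence $\Omega(\tau\sqrt{G(k)})\ge k\,\omega(2\tau)$, which gives the second inequality. The first holds because $G(1)=1$ and $G'(k)=k\mathbf K(k)\to\infty$ as $k\to1$. □

In this setting the two-point bound on the bias is asymptotic to $\omega(2\varepsilon)/2$. By (3.14), it falls short by a constant factor in every symmetric problem with a power-law modulus.
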